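# A square-root law for storing nearly low-rank trajectories in dynamic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized sketching stores $O(r)$ state vectors and returns a trajectory in reverse order, with an error proportional to its rank-$r$ tail energy. We ask how far recomputation can reduce this storage if the number of forward sweeps must be independent of the horizon. For schemes that store linear combinations of states and restart the solver only from true states, $r$ vectors are necessary in the worst case. Now admit an additional relative error $\varepsilon\le 1/16$, and an error constant polynomial in $r\log(r/\varepsilon)$. Then the optimal number of vectors is $\sqrt r$, up to factors logarithmic in $r$ and $1/\varepsilon$. The upper bound assumes exact arithmetic and counts only state vectors and solver calls. The square-root lower bound extends to arbitrary algorithms for smooth black-box dynamics, which need $\Omega(\sqrt r)$ bits per state component.

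**Keywords:** Dynamic optimization, randomized sketching, checkpointing, lower bounds

## 1. Introduction

We study the memory needed by adjoint methods for problems of the form

$$
\min_{u_t,z_t}\ \sum_{t=1}^{n_t} f_t(u_t,z_t)\quad\text{subject to}\quad u_t=\Phi_t(u_{t-1},z_t), \tag{1.1}
$$

where $u_t\in\mathbb R^{n_s}$ is the state, $z_t$ is the control and $u_0$ is given. The solver produces the columns of $\mathbf U=[u_1\cdots u_{n_t}]$ from left to right, but the adjoint equation consumes them from right to left. For large problems, $\mathbf U$ cannot be stored.

Alshehri, Antil, Herberg and Kouri [1], building on [2,3], replace $\mathbf U$ by a randomized sketch within a semismooth Newton method. One forward sweep and $O(r)$ state vectors produce an approximation with

$$
\mathbb E\|\widetilde{\mathbf U}-\mathbf U\|_F\le\sqrt6\,\tau_{r+1}(\mathbf U),\qquad \tau_{r+1}(\mathbf U):=\min_{\operatorname{rank}\mathbf B\le r}\|\mathbf U-\mathbf B\|_F .
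$$

For fixed $r$, neither the number of vectors nor the number of sweeps grows with $n_t$.

Incremental proper orthogonal decomposition [4] also stores a basis of the dominant subspace. Binomial checkpointing [5,6] is exact with any number $c$ of vectors, but it takes up to about $c\,n_t^{1/c}$ sweeps. Its optimality theory, like the related bound in [10], does not allow linear relations among the states to be exploited. Other approaches quantize the states [7], compress the checkpoints [8], or use a reversible low-rank integrator [9]. To our knowledge, these works neither attain a tail-energy bound with $o(r)$ vectors and a bounded number of sweeps for general trajectories, nor rule this out.

This article makes three contributions.

- For the schemes defined in Section 2, the storage in [1] is optimal up to a constant factor. With $r-1$ vectors, no bounded number of sweeps guarantees any fixed multiple of $\tau_{r+1}(\mathbf U)$.
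- If an additive tolerance and a larger error constant are admitted, then about $\sqrt r$ vectors are both sufficient and necessary.
- The exponent $1/2$ cannot be improved by nonlinear coding or by restarting the solver from inexact states.

Several ideas come from other fields. Our selection of checkpoints is a matrix analogue of stable committee selection [11]. The lower bounds iterate the superimposed codes of Kautz and Singleton [12]. They extract a pebbling from a computation as in [13], and use a union bound over memory states as in [14].

Section 2 gives the model and the main theorem. Section 3 constructs the low-memory algorithm. Section 4 proves an abstract lower bound, which Section 5 applies to nearly low-rank trajectories. Two proofs are deferred to the appendices.

## 2. Problem formulation and replay schedules

We fix the control and omit it from the notation. The constants hidden in $O(\cdot)$ and $\lesssim$ are absolute, and $\log^*$ is the iterated binary logarithm. We write $\preceq$ for the semidefinite order and set $\|x\|_{H^{-1}}^2=x^\top H^{-1}x$.

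**Definition 2.1.** A *replay schedule* with $c$ registers operates on $c$ vectors in $\mathbb R^{n_s}$, initially zero, using three instructions:

(a) Overwrite a register by a linear combination of the registers and $u_0$.

(b) If a register contains $u_{t-1}$, overwrite it by $u_t$. This is called *step $t$*.

(c) *Deliver* a linear combination of the registers as the next of $\widetilde u_{n_t},\dots,\widetilde u_1$.

The schedule uses *$p$ sweeps* if it makes at most $pn_t$ steps.

The instructions and their coefficients may depend arbitrarily on $\mathbf U$. Lower bounds therefore apply to adaptive methods, and also to randomized ones after fixing a realization. The definition covers checkpointing, incremental orthogonal decomposition, the sketch of [1], and hybrids that restart from true states.

We require the accuracy

$$
\|\widetilde{\mathbf U}-\mathbf U\|_F\le C\,\tau_{r+1}(\mathbf U)+\varepsilon\|\mathbf U\|_F. \tag{2.1}
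$$

Let $c^*(r,C,\varepsilon)$ be the least $c$ for which there is a finite $p$ such that every trajectory, of any size, has a schedule with $c$ registers and $p$ sweeps satisfying (2.1).

**Theorem 2.2.** *Let $r\ge2$, $C\ge1$, $0<\varepsilon\le1/16$ and $\rho:=r\log(r/\varepsilon)$.*

(a) *We have $r\le c^*(r,C,0)\le r+1$. If $C\ge\sqrt{r+1}$, then $c^*(r,C,0)=r$.*

(b) *We have $c^*(r,C,\varepsilon)\ge\lfloor\sqrt r/512\rfloor$.*

(c) *If $C\ge C_0\rho^{9/4}$, where $C_0$ is an absolute constant, then $c^*(r,C,\varepsilon)\lesssim\sqrt{\rho\log\rho}$, and $O(\rho^3)$ sweeps suffice for this bound.*

**Proof.** With $r+1$ registers, one sweep accumulates the $r$ leading left singular vectors. With $r$ registers, one sweep can retain any $r$ states, and some $r$ states span an approximation with error at most $\sqrt{r+1}\,\tau_{r+1}(\mathbf U)$ [15]. The lower bound in (a) is Theorem 5.3. Part (b) follows from Theorem 5.1 with $\delta=1/(16C)$.

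For (c), apply Theorem 3.1 to the leading left singular vectors with tolerance $\kappa(\varepsilon/r)^6$, where $\kappa>0$ is a small absolute constant. This increases $\rho$ by a factor of at most $7+\log(1/\kappa)$. Since $\rho\le(r/\varepsilon)^2$, the additive error is at most $\varepsilon\|\mathbf U\|_F$. □

**Remark 2.3.**

(a) Under [1, Assumption 4.1], the gradient error is bounded by a multiple of $\|\widetilde{\mathbf U}-\mathbf U\|_F$; see [1, Remark 4.3]. Our lower bounds concern the delivery of states, and not other ways of obtaining a gradient.

(b) A restriction such as Definition 2.1(b) is unavoidable in exact arithmetic. For continuous $\Phi_t$ and tiny $\gamma\ne0$, the recursion $y_t=\Phi_t(y_{t-1})+\gamma y_{t-2}$ approximates the trajectory and can be run backward. As in [16], it hides the past in low-order digits. Theorem 5.2 drops the restriction and counts bits instead.

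## 3. A low-memory replay algorithm

**Theorem 3.1.** *Let $r,\varepsilon,\rho$ be as in Theorem 2.2. Let $Q$ have $d\le2r+1$ orthonormal columns in the range of $\mathbf U$, and set*

$$
\eta_t:=\|u_t-QQ^\top u_t\|+\varepsilon\|u_t\|.
$$

*There is a replay schedule with $O(\sqrt{\rho\log\rho})$ registers and $O(\rho^3)$ sweeps such that $\|\widetilde u_t-u_t\|\lesssim\rho^{9/4}\eta_t$ for every $t$.*

The schedule does not store $Q$. It keeps a few fixed checkpoints, and runs of length $2^\ell$ from them give an approximation $\Theta_\ell$ of $Q$. Long runs are accurate, but can be made only rarely. A few further registers hold the information that short runs miss at the current time. We choose the checkpoints so that the total number of such directions, summed over all scales $\ell$, is small at every time.

### 3.1. Selection of the checkpoints

Set $v_t=u_t/\eta_t$, with $v_t=0$ if $u_t=0$, and $w_t=Q^\top v_t$. Then

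$$
\|w_t\|\le1/\varepsilon,\qquad\|v_t-Qw_t\|\le1. \tag{3.1}
$$

A *scan* of a list of indices starts from $G=I$ and processes the indices in order. It *selects* $s$ if $w_s^\top G^{-1}w_s>1$, and in that case adds $w_sw_s^\top$ to $G$; cf. [17]. Every processed index then satisfies $w_sw_s^\top\preceq G$.

Each selection at least doubles $\det G$. After $q$ selections, therefore, $2^q\le(1+q/(d\varepsilon^2))^d$, which gives $q\lesssim d\log(1/\varepsilon)$. Fix an integer $R\lesssim\rho$ such that every scan makes fewer than $R$ selections. The result $G$ of any scan satisfies $I\preceq G\preceq R\varepsilon^{-2}I$. Moreover,

$$
G'\preceq RG\quad\text{if every index scanned for $G'$ was also scanned for $G$.} \tag{3.2}
$$

Let $L=\lceil\log_2n_t\rceil$. For $0\le\ell\le L$, let $G_{t,\ell}$ be the result of scanning $t,t+1,\dots,\min\{t+2^\ell-1,n_t\}$, and put $G_{t,-1}=0$. These matrices increase with $\ell$. Set

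$$
k=\big\lceil\sqrt{\rho/\log\rho}\,\big\rceil,\qquad\lambda=1+kR\varepsilon^{-2},\qquad\phi(G,H)=\log\det(H+G)-\log\det H,
$$

and note that $d\log\lambda\lesssim\rho$. We use the parallel sum $G:H=(G^{-1}+H^{-1})^{-1}$ [18]. It is monotone in both arguments and bounded above by each of them.

The next result, proved in Appendix A, holds at all times $t$ simultaneously, with a bound independent of $L$.

**Lemma 3.2.** *There are a probability vector $\nu$ and matrices $I\preceq H_0\preceq\dots\preceq H_L\preceq\lambda I$ such that*

$$
H_\ell=I+k\sum_{t}\nu_t\,(G_{t,\ell}:H_\ell) \tag{3.3}
$$

*and, for every $t$,*

$$
\Delta_t:=\sum_{\ell=0}^L\big[\phi(G_{t,\ell},H_\ell)-\phi(G_{t,\ell-1},H_\ell)\big]\le\frac{d\log\lambda}{k}. \tag{3.4}
$$

We obtain the checkpoints by sampling from $\nu$.

**Lemma 3.3.** *There are indices $t_1,\dots,t_K$ with $K\lesssim k\log\rho$, and matrices $\Theta_0,\dots,\Theta_L\in\mathbb R^{n_s\times d}$, with the following properties.*

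(a) *The columns of $\Theta_\ell$ are combinations of states with indices in $\bigcup_a[t_a,t_a+2^\ell)$.*

(b) *For all $x$, we have $\|(\Theta_\ell-Q)x\|\le\sqrt{8kR}\,\|x\|_{H_\ell^{-1}}$.*

(c) *With $\Theta_{L+1}:=Q$, only $O(\rho)$ levels satisfy $\Theta_{\ell+1}\ne\Theta_\ell$.*

**Proof.** Mark level $0$. Then mark $\ell$ whenever $H_\ell\not\preceq2H_{\ell'}$, where $\ell'$ is the last marked level. The determinant at least doubles between marks, so at most $1+d\log_2\lambda\lesssim\rho$ levels are marked.

Draw $t_1,\dots,t_K$ independently from $\nu$. For a marked level $\ell$, the matrices

$$
Y_a=H_\ell^{-1/2}\big(I/k+G_{t_a,\ell}:H_\ell\big)H_\ell^{-1/2}
$$

satisfy $0\preceq Y_a\preceq2I$, and $\mathbb EY_a=I/k$ by (3.3). For independent $d\times d$ matrices with these properties, the matrix Chernoff inequality [19, Remark 5.3] states that

$$
\mathbb P\Big\{\lambda_{\min}\Big(\sum_aY_a\Big)\le \frac K{2k}\Big\}\le d\,e^{-K/(16k)}.
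$$

Since $I/k+G_{t_a,\ell}:H_\ell\preceq2G_{t_a,\ell}$, a union bound gives a choice with $K\lesssim k\log\rho$ and

$$
\Gamma_\ell:=\sum_aG_{t_a,\ell}\succeq\frac K{4k}H_\ell\qquad\text{for all marked }\ell.
$$

Write $\Gamma_\ell=KI+\sum_{s\in\mathcal S}w_sw_s^\top$, where $\mathcal S$ is the multiset of selected indices. Then $K+|\mathcal S|\le KR$. Define $\Theta_\ell=\sum_{s\in\mathcal S}v_sw_s^\top\Gamma_\ell^{-1}$. With $y=\Gamma_\ell^{-1}x$, (3.1) and the Cauchy–Schwarz inequality give

$$
\|(\Theta_\ell-Q)x\|\le K\|y\|+\sum_{s\in\mathcal S}|w_s^\top y|\le\sqrt{KR}\,(y^\top\Gamma_\ell y)^{1/2}\le2\sqrt{kR}\,\|x\|_{H_\ell^{-1}}.
$$

For an unmarked level $\ell$, let $\Theta_\ell=\Theta_{\ell'}$ with $\ell'$ the last marked level, and use $H_{\ell'}^{-1}\preceq2H_\ell^{-1}$. □

### 3.2. Correction registers

Checkpoints only run forward, while deliveries move backward. We first partition time so that every piece is controlled by the forward window of each of its indices.

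At level $\ell$, cut $\{1,\dots,n_t\}$ into $\lceil n_t/2^\ell\rceil$ intervals of length at most $2^\ell$. Scan each interval from right to left, and cut it further so that every selected index becomes the right end of a piece. Let $\mathcal B_\ell$ be the common refinement of these partitions over the levels $\ell,\dots,L$. The partitions $\mathcal B_\ell$ are nested, and

$$
|\mathcal B_\ell|\le\sum_{j=\ell}^LR\lceil n_t/2^j\rceil\le4Rn_t2^{-\ell}. \tag{3.5}
$$

For $B\in\mathcal B_\ell$, let $G_B$ be the matrix of the level-$\ell$ backward scan just after it processes $\max B$. This scan selects no other index of $B$. The indices it has processed so far lie in $[t,t+2^\ell)$ for each $t\in B$. Hence (3.2) yields

$$
w_tw_t^\top\preceq G_B\preceq RG_{t,\ell}\qquad\text{for all }t\in B. \tag{3.6}
$$

For a matrix $A$ with independent columns, define the symmetric matrix $G^A$ by

$$
x^\top G^Ax=\min_y\,(x+Ay)^\top G(x+Ay).
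$$

Then $G^A\preceq G$, and $G^A$ is monotone and homogeneous in $G$.

We construct matrices $A_B$ from level $L$ downward. For $B\in\mathcal B_\ell$, start from the matrix of its parent, or from the empty matrix if $\ell=L$. While some vector $a$ satisfies

$$
a^\top G_B^{A_B}a>R\,a^\top H_\ell a, \tag{3.7}
$$

append $a$ as a column. Such a vector lies outside the current range, so the process stops. Set

$$
V_B=G_BA_B(A_B^\top G_BA_B)^{-1},\qquad\Pi_B=V_BA_B^\top.
$$

At termination, $(I-\Pi_B)G_B(I-\Pi_B)^\top=G_B^{A_B}\preceq RH_\ell$. By (3.6),

$$
\|w_t-\Pi_Bw_t\|_{H_\ell^{-1}}\le\sqrt R\qquad\text{for all }t\in B. \tag{3.8}
$$

Let $B_\ell(t)$ denote the piece of $\mathcal B_\ell$ that contains $t$.

**Lemma 3.4.** *Every $A_B$ has at most $m:=\lceil d\log_2\lambda/k\rceil$ columns.*

**Proof.** Fix $t$. Write $G_\ell=G_{t,\ell}$ and $A_\ell=A_{B_\ell(t)}$, with $A_{L+1}$ empty. Suppose that $a$ is appended to a current matrix $A$ at level $\ell$, and put $F=G_\ell^A$. By (3.6) and (3.7), $a^\top Fa>a^\top H_\ell a$.

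Appending $a$ changes $F$ to $F'=F-gg^\top$, where $g=Fa/(a^\top Fa)^{1/2}$. Since $F'a=0$,

$$
\frac{\det(H_\ell+F)}{\det(H_\ell+F')}=1+g^\top(H_\ell+F')^{-1}g\ge1+\frac{(a^\top g)^2}{a^\top H_\ell a}>2.
$$

Thus, if $A_0$ has $m_t$ columns,

$$
\begin{aligned}
m_t\log2&\le\sum_{\ell=0}^L\big[\phi(G_\ell^{A_{\ell+1}},H_\ell)-\phi(G_\ell^{A_\ell},H_\ell)\big]\\
&\le\phi(G_L,H_L)+\sum_{\ell=1}^L\big[\phi(G_{\ell-1}^{A_\ell},H_{\ell-1})-\phi(G_{\ell-1}^{A_\ell},H_\ell)\big].
\end{aligned}
$$

The second line regroups the sum and uses $\phi\ge0$ and $G_{\ell-1}\preceq G_\ell$.

The function $F\mapsto\phi(F,H_{\ell-1})-\phi(F,H_\ell)$ is increasing, because its gradient $(H_{\ell-1}+F)^{-1}-(H_\ell+F)^{-1}$ is positive semidefinite. We may therefore replace $G_{\ell-1}^{A_\ell}$ by $G_{\ell-1}$. The right-hand side then equals $\Delta_t$, and (3.4) completes the proof. □

Pad all $A_B$ and $V_B$ with zero columns to width $m$. A child extends the column list of its parent, so

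$$
\Pi_{B_\ell(t)}=V_{B_\ell(t)}A_{B_0(t)}^\top\qquad\text{for every }\ell. \tag{3.9}
$$

This identity lets all levels share the same $m$ registers.

---

**Algorithm 1** Multiscale replay

**Require:** The indices $t_a$ and the coefficients constructed above.

1. Perform one sweep and store $u_{t_1},\dots,u_{t_K}$. Set $X=0\in\mathbb R^{n_s\times m}$.
2. **For** $t=n_t,\dots,1$:
   - For each $0\le\ell\le L$ with $\Theta_{\ell+1}\ne\Theta_\ell$ and $t=\max B_\ell(t)$, add $(\Theta_{\ell+1}-\Theta_\ell)(V_{B_\ell(t)}-V_{B_\ell(t+1)})$ to $X$. Here $V_{B_\ell(n_t+1)}:=0$.
   - Deliver $\widetilde u_t=\eta_t\big(\Theta_0w_t+XA_{B_0(t)}^\top w_t\big)$.

---

**Proof of Theorem 3.1.** An update at level $\ell<L$ is made by running one extra register forward from each checkpoint and adding multiples of its contents to the columns of $X$. At level $L$, the columns of $Q$ require one further sweep. In both cases the update costs at most $K2^{\ell+1}$ steps. The vector $\Theta_0w_t$ is a combination of the checkpoints themselves.

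The algorithm therefore uses $K+m+1\lesssim\sqrt{\rho\log\rho}$ registers. By (3.5) and Lemma 3.3(c), it makes $O(\rho RKn_t)=O(\rho^3n_t)$ steps.

At delivery $t$ we have $X=\sum_\ell(\Theta_{\ell+1}-\Theta_\ell)V_{B_\ell(t)}$. Using (3.9) and telescoping, we find

$$
\widetilde u_t=\eta_t\Big(Qw_t-\sum_{\ell=0}^L(\Theta_{\ell+1}-\Theta_\ell)(w_t-\Pi_{B_\ell(t)}w_t)\Big).
$$

The sum has $O(\rho)$ nonzero terms. By Lemma 3.3(b), (3.8) and the monotonicity of $H_\ell$, each has norm at most $2\sqrt{8k}\,R\lesssim\rho^{5/4}$. The error bound now follows from (3.1). □

**Remark 3.5** (*Obtaining the schedule*).

(a) The schedule can be determined without storing $\mathbf U$ or $Q$. Let $\mathbf Y=\mathbf U\Omega^\top$ be the Gaussian range sketch of [1], with $2r+1$ columns, and let $Q$ be an orthonormal basis of its range. Then $\mathbb E\|\mathbf U-QQ^\top\mathbf U\|_F\le\sqrt2\,\tau_{r+1}(\mathbf U)$ [20, Theorem 10.5].

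Two registers and two sweeps per column of $\mathbf Y$ produce $\mathbf Y^\top\mathbf U$ and the norms $\|u_t\|$. Together with $\Omega$, these $O(rn_t)$ scalars determine $w_t$, $\eta_t$ and the expansion of $Q$ in the states. All remaining planning is independent of $n_s$. We do not bound its running time or analyze rounding errors.

(b) For $\varepsilon=\exp(-r^\gamma)$ with $0<\gamma<1$, the storage is $O(r^{(1+\gamma)/2}\sqrt{\log r})$ vectors. Thus the saving concerns singular values that decay more slowly than geometrically. We do not know whether the factor $\rho^{9/4}$ can be replaced by an absolute constant.

## 4. An abstract lower bound on recomputation

A *history* is the ordered list of the steps and deliveries of a computation. A *segment* is a contiguous part of it. An index $t\ge2$ is a *restart* of a segment if step $t$ occurs there and its first occurrence is not preceded, within the segment, by step $t-1$. The *width* of a history is the largest number of restarts of any segment.

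We use two immediate consequences of this definition.

- If step $x$ occurs in a segment and step $y$ does not, where $1\le y<x$, then the segment has a restart in $(y,x]$.
- In a history of width at most $c$, the indices stepped in any segment form at most $c+1$ maximal intervals, which we call *runs*.

**Lemma 4.1.** *If $u_0=0$ and $u_1,\dots,u_{n_t}$ are linearly independent, then the history of a replay schedule with $c$ registers has width at most $c$.*

**Proof.** Let $M$ be the span of the registers at the start of a segment. List its restarts $s_1,\dots,s_h$ in order of first occurrence. Let $P_i$ be the set of indices stepped in the segment before that occurrence of $s_i$. At that moment a register contains $u_{s_i-1}$, so there is a vector

$$
\mu_i\in M\cap\big(u_{s_i-1}+\operatorname{span}\{u_s:s\in P_i\}\big). \tag{4.1}
$$

Since $s_i-1\notin P_i$, the coefficient of $u_{s_i-1}$ is one in $\mu_i$ and zero in $\mu_j$ for $j<i$. The vectors $\mu_i$ are therefore independent, and $h\le\dim M\le c$. □

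For an interval $I$ of time indices, *the segment of $I$* starts just after delivery $\max I+1$ and ends with delivery $\min I$. If $\max I=n_t$, it starts at the beginning of the history. The *cost* of $I$ is the number of steps in this segment.

### 4.1. A hierarchy of blocks

We now label the time axis using only $O(c^2)$ letters. The labels are arranged so that a computation that frequently finds the current letter must also find the current position.

Fix integers $c\ge1$, $p\ge2$ and $n_0\ge1$. Let $q_0$ be the least power of $4$ with $q_0\ge128(c+1)$, and define

$$
\alpha_i=\sqrt{q_i/q_0},\qquad q_{i+1}=q_i^{2\alpha_i}.
$$

All $q_i$ are powers of $4$. Also $\alpha_0=1$ and $\alpha_{i+1}\ge2^{\alpha_i}$, so $\alpha_i\ge2^i$.

Let $\Sigma_i$ be an alphabet of $q_i^2$ letters, identified with $\mathbb F_{q_i}^2$. There are exactly $q_{i+1}^2$ polynomials over $\mathbb F_{q_i}$ of degree less than $4\alpha_i$. As in [12], we identify the letters of $\Sigma_{i+1}$ with their graphs. Each letter of $\Sigma_{i+1}$ is then a set of $q_i$ letters of $\Sigma_i$, and two distinct sets share fewer than $4\alpha_i$ letters.

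Put $b=8(4p+2)^c$. Let $D\ge1$ be minimal with $q_D^2\ge b$, and put $N=8Dp$.

- A block of level $0$ is an interval of $n_0$ indices carrying a letter of $\Sigma_0$.
- A block of level $i+1$ with letter $A\in\Sigma_{i+1}$ consists of $N$ consecutive *cycles*. Each cycle consists of $q_i$ blocks of level $i$, one for each letter in $A$.
- The horizon consists of $b$ blocks of level $D$ with distinct letters.

Since $q_{i+1}\ge q_i^2$, minimality of $D$ gives $\prod_{i<D}q_i\le\max\{q_0,b\}$. Also $D\lesssim\log^*b$. Hence

$$
n_t=n_0\,b\,N^D\prod_{i<D}q_i\le n_0\,p^{O(c+\log^*p)}. \tag{4.2}
$$

The *frame* of a block of level less than $D$ is the cycle of which it is a member. The frame of a block of level $D$ is the block itself. A block is *served* if the segment of its frame contains a step whose index lies in a block with the same level and letter.

### 4.2. The cost of serving the blocks

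**Theorem 4.2.** *A history of width at most $c$ with at most $pn_t$ steps serves fewer than three quarters of the blocks of level $0$.*

**Proof.** Let $\sigma_i$ be the fraction of level-$i$ blocks that are served, and suppose that $\sigma_0\ge3/4$.

*Step I: Service propagates to the top level.* Consider a cycle $Y$ of an unserved level-$(i+1)$ block with letter $A$. Suppose that the cost of $Y$ is at most $N|Y|$, which is the length of a level-$(i+1)$ block. The runs of its segment then meet at most $2(c+1)$ blocks of that level, none of which has letter $A$. The fraction of the level-$i$ blocks of $Y$ that are served is therefore at most

$$
\frac{8(c+1)\alpha_i}{q_i}=\frac{8(c+1)}{q_0\alpha_i}\le\frac{2^{-i}}{16}.
$$

By Markov's inequality, at most a fraction $p/N$ of all cycles at this level cost more than $N|Y|$. Thus

$$
\sigma_i\le\sigma_{i+1}+\frac1{8D}+\frac{2^{-i}}{16}.
$$

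Summing over $i<D$ gives $\sigma_D\ge1/2$.

*Step II: Reversal at the top level.* This is a variant of the checkpointing recursion in [5]. At least three quarters of the top-level blocks contain an index that is stepped at most $4p$ times. Hence at least $b/4$ of them contain such an index and are also served. The top-level letters are distinct, so each served block is stepped during its own segment.

Using these blocks alternately from right to left, we obtain indices

$$
x_1>y_1>x_2>y_2>\dots>x_n>y_n,\qquad n=(4p+2)^c.
$$

Each $y_i$ is stepped at most $4p$ times, and the steps $x_1,\dots,x_n$ occur at places $o_1<\dots<o_n$ in the history.

Let $\mathcal P(o)$ be the set of restarts of the segment from place $o$ to the end. We prove the following by induction on $h$:

*If $j-i+1\ge(4p+2)^h$, then for some $o\in[o_i,o_j]$ the set $\mathcal P(o)$ has at least $h+1$ elements greater than $y_j$.*

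For $h=0$, we have $x_j\in\mathcal P(o_j)$. For $h\ge1$, the occurrences of step $y_j$ split $o_i,\dots,o_j$ into at most $4p+1$ groups. One group, say $o_{i'},\dots,o_{j'}$, has more than $(4p+2)^{h-1}$ members. By induction, there is $o\in[o_{i'},o_{j'-1}]$ such that $\mathcal P(o)$ has $h$ elements greater than $y_{j'-1}$.

In the segment from $o$ to $o_{j'}$, step $x_{j'}$ occurs and step $y_j$ does not. This gives an element of $\mathcal P(o)$ in $(y_j,x_{j'}]$. It is a new element because $x_{j'}<y_{j'-1}$, which completes the induction.

Taking $h=c$ contradicts the bound on the width. □

## 5. Application of Theorem 4.2 to nearly low-rank trajectories

Throughout this section, $u_0=0$ and $p\ge2$ is an integer.

### 5.1. Fixed tolerance

**Theorem 5.1.** *Let $c\ge1$, $r\ge2^{18}(c+1)^2$ and $0<\delta\le1$. There is a trajectory with*

$$
n_t\le p^{O(c+\log^*p)},\qquad\tau_{r+1}(\mathbf U)\le\delta\|\mathbf U\|_F,
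$$

*on which every replay schedule with $c$ registers and $p$ sweeps has $\|\widetilde{\mathbf U}-\mathbf U\|_F>\|\mathbf U\|_F/8$.*

**Proof.** Use the hierarchy with $n_0=1$, and let $a(t)\in\Sigma_0$ be the letter of index $t$. Take jointly orthonormal vectors $\xi_a$ and $\zeta_t$, and set

$$
u_t=\xi_{a(t)}+\delta\zeta_t.
$$

The tail bound holds because $|\Sigma_0|=q_0^2\le r$. The states are independent, so Lemma 4.1 applies.

Suppose that the error is at most $\|\mathbf U\|_F/8$. Call $t$ *accurate* if $\|\widetilde u_t-u_t\|\le1/2$. Since $\|\mathbf U\|_F^2\le2n_t$, at least $7n_t/8$ indices are accurate.

Consider a cycle of level-$0$ blocks, and let $E$ be the set of letters of its accurate but unserved indices. Let $\pi$ be the orthogonal projection onto $\operatorname{span}\{\xi_a:a\in E\}$. Let $M$ be the span of the registers at the start of the cycle's segment.

Every state computed in that segment is annihilated by $\pi$. Hence each $\xi_a$ with $a\in E$ lies within distance $1/2$ of $\pi M$. Summing the squared norms of their projections onto $\pi M$ gives $\frac34|E|\le c$, so $|E|\le q_0/8$. At least three quarters of all indices are therefore served, contrary to Theorem 4.2. □

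When $\log^*p\le c$, the theorem forces $n_t^{\Omega(1/c)}$ sweeps. Checkpointing attains the exponent $1/c$ without using low rank at all.

Next we remove the restrictions of Definition 2.1. An *$S$-bit algorithm* retains a word in $\{0,1\}^S$ between operations. It also knows a random seed and the numbers of its past calls and deliveries. From these data it either delivers the next vector or calls $\Phi_t$ at any index and any point. It then updates its word by an arbitrary function of these data and of the answer.

**Theorem 5.2.** *Let $c,r,\delta,n_t$ be as in Theorem 5.1, and let $n_s$ be even and sufficiently large. There is a random family of $C^\infty$ maps $\Phi_t$ with the following properties.*

(a) *The derivatives of each order are bounded in terms of the order and $\delta$ alone, and the trajectory satisfies $\tau_{r+1}(\mathbf U)\le\delta\|\mathbf U\|_F$.*

(b) *Any $S$-bit algorithm with $S\le cn_s/32$ and at most $pn_t$ calls achieves $\|\widetilde{\mathbf U}-\mathbf U\|_F\le\|\mathbf U\|_F/8$ with probability at most $e^{-n_s/32}$.*

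The proof is given in Appendix B.

### 5.2. Zero tolerance

When $\varepsilon=0$, the same $r$ directions can represent arbitrarily many letters. A letter now specifies an amplitude and a time scale. Blocks of smaller amplitude reveal the directions too inaccurately, and blocks of larger amplitude reveal them too slowly.

**Theorem 5.3.** *Let $r\ge2$. There is a horizon $n_t\le(rp)^{O(r^2+\log^*p)}$ with the following property. For every $C\ge1$, there is a trajectory of that length on which every replay schedule with $r-1$ registers and $p$ sweeps has $\|\widetilde{\mathbf U}-\mathbf U\|_F>C\tau_{r+1}(\mathbf U)$.*

**Proof.** Use the hierarchy with $c=r-1$. Number the letters of $\Sigma_0$ by $1,\dots,J$, where $J=q_0^2\lesssim r^2$. Set $g=4pr+1$ and $n_0=rg^{J+1}$. The bound on $n_t$ follows from (4.2).

Take jointly orthonormal vectors $\zeta_t$ and $\xi_{j,a}$, where $1\le j\le J$ and $a\in\mathbb Z/r\mathbb Z$. Fix $\Lambda>3C\sqrt{n_t}$. For $t$ in a level-$0$ block with letter $j$, define

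$$
u_t=\begin{cases}\Lambda^{-1}\zeta_t+\displaystyle\sum_{i=1}^j\Lambda^{j-i}\xi_{i,a}&\text{if }g^j\mid t,\text{ where }a=t/g^j\bmod r,\\[2mm]\Lambda^{-1}\zeta_t&\text{otherwise.}\end{cases}
$$

Every state lies within $3/\Lambda$ of the span of the $r$ vectors $\sum_{i=1}^J\Lambda^{-i}\xi_{i,a}$. Thus $C\tau_{r+1}(\mathbf U)<1$. The states are independent, so Lemma 4.1 applies.

Suppose that a schedule has error less than $1$. At least three quarters of the level-$0$ blocks cost at most $4pn_0$. We show that all of these are served, which contradicts Theorem 4.2.

Assume that such a block, with letter $j$, is unserved. By averaging, it contains an interval $I$ of length $rg^j$ and cost at most $4prg^j$. Consider the runs of the segment of $I$, and let $h$ be the number of runs that do not start at $1$. Extend every run by one index to the left. Let $P$ be the union of the extended runs, and put $Z=\operatorname{span}\{u_s:s\in P\}$.

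An extended run has at most $4prg^j+1\le g^{j+1}$ indices, so it contains at most one multiple of $g^{j+1}$. For a run starting at $1$, this multiple is $0$. Hence $P$ contains at most $h$ positive multiples of $g^{j+1}$.

Suppose that $s\in P$ and that $u_s$ has a component along some $\xi_{j,a}$. The block of $s$ then has letter at least $j$.

- If its letter exceeds $j$, then $g^{j+1}\mid s$ by construction.
- If its letter equals $j$, then $s$ was added in the extension, because the segment makes no step in a block with letter $j$. For the same reason, $s+1$ lies in another block. Thus $n_0\mid s$, and again $g^{j+1}\mid s$.

Each state involves at most one residue $a$. There is therefore a set $E$ of at least $r-h$ residues such that $Z$ is orthogonal to $W:=\operatorname{span}\{\xi_{j,a}:a\in E\}$.

Let $M$ be the span of the registers at the start of the segment. The left ends of the $h$ original runs are restarts. The corresponding vectors (4.1) are independent and lie in $M\cap Z$. The projection of $M+Z$ onto $W$ consequently has dimension at most $r-1-h<\dim W$.

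Choose a unit vector $y\in W$ orthogonal to $M+Z$. All deliveries for $I$ lie in $M+Z$, and $I$ contains exactly one multiple of $g^j$ for each residue. Hence

$$
\sum_{t\in I}\|\widetilde u_t-u_t\|^2\ge\sum_{t\in I}(y^\top u_t)^2=\sum_{a\in E}(y^\top\xi_{j,a})^2=1,
$$

a contradiction. □

**Remark 5.4.** The horizon in Theorem 5.3 is independent of $C$, so allowing the error constant to grow with $n_t$ does not help. The examples in this section are synthetic, and their horizons are at least exponential in $c$. They do not exclude smaller storage for a particular PDE whose stability or reversibility can be exploited.

## Appendix A. Proof of Lemma 3.2

**Proof.** We first solve (3.3) for an arbitrary probability vector $\nu$, and then choose $\nu$.

*Step I: Existence.* For $-1\le\ell\le L$ and $H\succ0$, define

$$
\Psi_\ell(H)=\log\det H+\operatorname{tr}H^{-1}+k\sum_t\nu_t\,\phi(G_{t,\ell},H).
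$$

We have $\phi\ge0$, and $\log x+1/x$ tends to infinity at both ends of $(0,\infty)$. Thus $\Psi_\ell$ has a minimizer $H_\ell$. For $\ell\ge0$, stationarity gives

$$
H_\ell^{-1}-H_\ell^{-2}+k\sum_t\nu_t\big[(H_\ell+G_{t,\ell})^{-1}-H_\ell^{-1}\big]=0.
$$

Multiply on both sides by $H_\ell$ and use $G:H=H-H(H+G)^{-1}H$. This yields (3.3), which in turn implies $I\preceq H_\ell\preceq\lambda I$.

*Step II: Monotonicity and continuity.* Let $H$ and $H'$ be positive definite solutions of (3.3) at levels $\ell\le\ell'$. Let $\beta$ be minimal with $H\preceq\beta H'$. If $\beta>1$, then $G_{t,\ell}:H\preceq\beta(G_{t,\ell'}:H')$, and so

$$
H\preceq I+\beta(H'-I)=\beta H'-(\beta-1)I.
$$

This contradicts minimality, so $H\preceq H'$. Taking $\ell=\ell'$ shows that the solution is unique. Uniqueness and the compact bounds imply that $H_\ell$ depends continuously on $\nu$.

*Step III: The average bound.* We have $\min\Psi_{-1}=d$ and

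$$
\min\Psi_L\le\Psi_L(\lambda I)\le d\log\lambda+\frac{d(1+kR\varepsilon^{-2})}{\lambda}=d\log\lambda+d.
$$

Consequently,

$$
k\sum_t\nu_t\Delta_t=\sum_{\ell=0}^L\big[\Psi_\ell(H_\ell)-\Psi_{\ell-1}(H_\ell)\big]\le\sum_{\ell=0}^L\big[\min\Psi_\ell-\min\Psi_{\ell-1}\big]\le d\log\lambda.
$$

*Step IV: Choice of $\nu$.* The vector $\Delta(\nu)=(\Delta_t)_t$ is continuous in $\nu$. By Brouwer's theorem, some $\nu$ equals the Euclidean projection of $\nu+\Delta(\nu)$ onto the probability simplex. Then $\Delta(\nu)^\top(\nu'-\nu)\le0$ for every probability vector $\nu'$. Taking $\nu'$ to be a vertex gives $\Delta_t\le\sum_s\nu_s\Delta_s$ for all $t$. Together with Step III, this proves (3.4). □

## Appendix B. Proof of Theorem 5.2

**Proof.** Use the hierarchy with $n_0=1$, and put $n=n_s/2$. Draw the vectors $\xi_a$ and $\zeta_t$, $t\ge1$, independently and uniformly from $\{\pm n^{-1/2}\}^n$. Set $\zeta_0=0$. Fix a smooth function $\psi$ that equals one near $0$ and vanishes on $[1/4,\infty)$. Define

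$$
u_t=(\xi_{a(t)},\delta\zeta_t),\qquad\Phi_t(x,y)=\psi\big(\|y/\delta-\zeta_{t-1}\|^2\big)\,u_t.
$$

Then $\Phi_t(u_{t-1})=u_t$, and (a) holds.

A call to $\Phi_t$ counts as step $t$ if $\|y/\delta-\zeta_{t-1}\|\le1/2$. All other calls return zero. Call delivery $t$ *accurate* if its first $n$ components are within distance $1/2$ of $\xi_{a(t)}$.

Fix the seed and a configuration, consisting of a memory word and the two counters. Run the algorithm from there, with no random vector initially exposed. Step $t$ *exposes* $\zeta_{t-1}$, $\zeta_t$ and $\xi_{a(t)}$, and an accurate delivery $t$ exposes $\xi_{a(t)}$. A *guess* is either a step $t\ge2$ made while $\zeta_{t-1}$ is unexposed, or an accurate delivery $t$ made while $\xi_{a(t)}$ is unexposed.

A point within distance $1/2$ of one of the random vectors disagrees with it in sign in at most $n/4$ coordinates. For a point independent of that vector, Hoeffding's inequality bounds the probability of this event by $e^{-n/8}$.

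Prescribe which operations are to be the first $c+1$ guesses. Simulate the algorithm as if no other operation were a guess. In particular, answer every other call that involves an unexposed $\zeta_{t-1}$, $t\ge2$, by zero. On the prescribed event, the simulation agrees with the true run up to the last of these guesses. Apart from the prescribed tests, it inspects only exposed vectors. Each prescribed guess therefore succeeds with conditional probability at most $e^{-n/8}$.

Put $T=(p+1)n_t+1$. There are at most $2^ST^2$ configurations and at most $T^{c+1}$ prescriptions. For large $n$, the probability that any configuration leads to $c+1$ guesses is at most

$$
2^ST^{c+3}e^{-n(c+1)/8}\le e^{-n(c+1)/32}\le e^{-n_s/32}.
$$

Suppose that this event does not occur. Every restart of a segment gives a guess for the configuration at its start, so the history has width at most $c$. Likewise, every cycle of level-$0$ blocks has at most $c\le q_0/8$ accurate but unserved indices, because its letters are distinct.

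If the error were at most $\|\mathbf U\|_F/8$, then at least $7n_t/8$ deliveries would be accurate. At least three quarters of the indices would then be served, contrary to Theorem 4.2. □
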